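# A Sharp Threshold for the Cost of Protecting a Few State Variables in Randomly Metered Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the graphical formulation of DC state estimation, a set of state variables is defended against false-data injection by securing the meters of a measured Steiner tree. We ask when defending a few variables is much cheaper than defending all of them. We consider a uniformly random $n$-bus network with prescribed bounded degrees and branching factor $b>1$. Flow and injection meters are placed independently with probabilities $p,q\in(0,1)$, and the reference bus and a fixed number $k$ of targets are chosen at random. We show that the cost is governed by one explicit index $\Lambda$. If $\Lambda<1$, then with high probability every defense needs a number of meters linear in $n$. If $\Lambda>1$, then with probability bounded away from zero the optimum is $(1+o(1))k\ln n/\alpha$, for an explicit $\alpha$. We also identify a region with $\Lambda<1$ in which defenses exist with probability bounded away from zero. When all degrees are at least three and $p$ is small, defending one random bus costs a fraction $1-O(p)$ of defending the whole network, and we locate the onset of feasibility up to $O(p^2)$.

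## I. Introduction

### A. Motivations and summary of contributions

Coordinated false data can bias a power system state estimator without raising an alarm [2]. All such attacks on an $n$-bus network can be excluded by securing $n-1$ suitably chosen meters [3]. Bi and Zhang [1] proposed to save on this expense by defending only selected state variables, and formulated the cheapest defense as a *minimum measured Steiner tree* (MMST). In their 57-bus experiment, one variable needs 8.8 meters on average, against 56 for the whole state.

It is not clear that such savings persist in large networks. A flow meter carries protection across one line. An injection meter does so only if all the neighbors of its bus are protected as well. Each use of an injection meter thus creates further obligations, which may die out quickly or spread through the network. This raises the question studied here: *for which meter densities is one bus much cheaper to protect than all of them?*

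We answer it for random networks with prescribed bounded degrees and $k$ random targets, where $k$ is fixed. Let $g$ be the generating function of the number of further lines at the end of a random line, and assume $b=g'(1)>1$. Each line has a flow meter with probability $p\in(0,1)$, and each bus has an injection meter with probability $q\in(0,1)$. Define $x\in(0,1)$ and $\Lambda$ by

$$x=p+(1-p)\,q\,g(x),\qquad \Lambda=q\,g'(x)+\sqrt{\frac{(b-1)p}{1-p}}. \tag{1}$$

Our contributions are the following.

- We prove that $\Lambda=1$ is the exact threshold for sublinear cost. Below it, a defense with at most $\varepsilon n$ meters exists with probability only $O(n^{-k})$. Above it, logarithmically many meters suffice with probability bounded away from zero, and we determine the optimal leading constant.
- We give an explicit sufficient condition for defenses to exist with probability bounded away from zero. It is compatible with $\Lambda<1$. Hence there is a regime in which buses can be protected, but only at linear cost.
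- For minimum degree at least three and small $p$, we show that one random target needs $(1-O(p))n$ meters. Protection becomes feasible at $1-q=\bar d p/2+O(p^2)$, where $\bar d$ is the mean degree.

We do not treat the critical case $\Lambda=1$, and we do not determine the exact feasibility boundary for general $p$.

### B. Related works

The tree criterion for observability is due to Krumpholz *et al.* [4]. Its Steiner version, with an NP-hardness proof and algorithms, appears in [1]. Placement for full protection is studied in [5]. These works treat a given network rather than the growth of the optimum with network size.

Yang *et al.* [6] found a percolation transition for observability under random placement of phasor measurement units. There, a bus is observable when a unit lies on it or next to it. Randomly missing flow and injection measurements were examined numerically in [7]. Neither work considers how many measurements are needed to certify a given bus.

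The closest mathematical analogue is rigidity percolation, where rigid components of linear size appear suddenly [8], [9]. In the bar-and-joint case [8], components of intermediate size are excluded because they would be too dense. That argument is unavailable here, since a tree can be observable.

We borrow several ideas. The equation for $x$ is a peeling recursion of the kind used for erasure codes [10]. Growing two branching processes until they meet is the usual method in first passage percolation [11]. A Steiner cost proportional to $k\ln n$ was found for randomly weighted complete graphs in [12]. The main additional task is to rule out defenses that exploit cycles, at every size up to $\varepsilon n$ and all the way to the threshold.

Section II states the model. Section III describes the structure of optimal trees. Section IV proves the threshold, and Section V studies the regime of linear cost. Section VI evaluates the formulas for cubic networks, and Section VII concludes.

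## II. Preliminary

### A. Measured trees and protection cost

The network is a simple graph $G=(\mathcal V,\mathcal E)$ with $n$ buses. A flow meter *measures* its line and the two ends of that line. An injection meter measures all the lines at its bus and their ends.

**Definition 1: (measured tree [1])** A *measured tree* is a tree $T\subseteq G$ with a one-to-one mapping of its lines onto a set $\mathcal P$ of meters. Each line is mapped to a meter that measures it, and every bus measured by $\mathcal P$ lies in $T$. A bus is *used* if its injection meter belongs to $\mathcal P$. A set of buses is *observable* if it is the vertex set of a measured tree.

Let $R$ be the reference bus and $\mathcal D$ a set of $k\ge1$ other buses. The buses of $\mathcal D\cup\{R\}$ are the *terminals*. The *protection cost* $\kappa(\mathcal D)$ is the least number of lines in a measured tree containing the terminals, and is $\infty$ if there is no such tree. This is the MMST optimum of [1]. All our results concern this graphical quantity.

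A meter is *inside* a set $X$ if it measures only buses of $X$. It *crosses* a partition if it measures buses in two different parts. The next proposition is a standard consequence of matroid theory (cf. [4], [14]).

**Proposition 1:**

1. $X$ is observable if and only if every partition of $X$ into $t$ parts is crossed by at least $t-1$ meters inside $X$.
2. The union of two intersecting observable sets is observable.
3. $\mathcal V$ has a partition $\mathcal Q$ into observable sets that is crossed by at most $|\mathcal Q|-1$ meters.

*Proof:* 1) Necessity holds because a spanning tree has at least $t-1$ lines between the parts. By Rado's theorem [13], distinct meters can be given $|X|-1$ lines forming a forest if, for each set $J$ of meters inside $X$, the graphic rank of the lines measured by $J$ plus the number of remaining meters inside $X$ is at least $|X|-1$. This follows by applying the hypothesis to the components formed by those lines.

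2) Partition $X\cup Y$ into $t$ parts, of which $t_1$ meet $X$. At least $t_1-1$ meters inside $X$ cross. After merging these $t_1$ parts, we find $t-t_1$ crossing meters inside $Y$. None of the latter is inside $X$.

3) Choose $\mathcal Q$ to minimize the number of crossing meters minus $|\mathcal Q|$. The partition with one part has value $-1$. A part that violates 1) could be refined to lower the value. ∎

### B. Random network and meter placement

The degrees lie in a fixed subset of $\{1,\dots,\Delta\}$. Each degree $j$ in this subset has a limiting frequency $\pi_j>0$ as $n\to\infty$. Put

$$f(z)=\sum_j\pi_jz^j,\qquad \bar d=f'(1),\qquad g(z)=\sum_j g_jz^j=f'(z)/\bar d .$$

We assume throughout that $b=g'(1)>1$ and $0<p,q<1$. The graph is uniform among simple graphs with the given degrees. Meters are placed independently. The $k+1$ terminals are distinct uniformly random buses, with $k$ fixed. We write w.h.p. for "with probability tending to one."

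We use the configuration model, in which a bus of degree $j$ has $j$ ordered *stubs* and the stubs are paired uniformly. The following facts are standard [15].

- **F1.** The pairing is simple with probability bounded away from zero, and is then uniform. Upper bounds on probabilities and on nonnegative expectations therefore transfer to $G$ up to a constant factor.
- **F2.** The empirical distribution of metered neighborhoods of any fixed radius converges in probability to that of the *tree model*. In this model the root has degree distribution $(\pi_j)$, and every other bus independently has $j$ further lines with probability $g_j$.
- **F3.** Stubs may be paired one at a time in any adaptive order. For every $\eta>0$ there is $\varepsilon_0>0$ such that the following holds for large $n$ while at most $\varepsilon_0n$ buses have been seen. The next pairing reaches an unseen bus with $j$ further stubs with probability within a factor $1\pm\eta$ of $g_j$. It reaches a seen bus, which we call a *collision*, with probability at most $\eta$. It reaches a specified stub with probability at most $2/n$.

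## III. Graphical Characterizations of Optimal Measured Trees

In this section, we decompose an optimal tree into pieces called runs. We then compute their generating function, from which $\Lambda$ arises.

### A. Branches, tolls and runs

**Definition 2: (branch, toll and run)** The *branch* at a directed line $(u,v)$ is defined by a finite recursion. If the line has a flow meter, the branch is $\{v\}$. Otherwise $v$ must have an injection meter, and the branch consists of $v$ and disjoint branches at all the other lines of $v$. A branch need not exist.

Suppose a path enters and leaves a bus $v$. The *toll* $W(v)$ is the total number of buses in the branches at the remaining lines of $v$. It is $\infty$ if one of these branches does not exist, or if $v$ has no injection meter.

A *run* is a path $v_0,\dots,v_\ell$, with $\ell\ge0$, whose lines have no flow meters and which is entered and left through flow-metered lines. Its *cost* is $\ell+1$ plus the sum of its tolls, with one largest toll omitted.

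The cost has the following meaning. Omit one bus of the run, and map each line of the run to the injection meter at its end farther from that bus. At the other buses attach the branches. Each line of a branch is mapped to its flow meter if it has one, and otherwise to the injection meter at its far end. With the best omission, the number of buses involved is the cost. Runs of finite cost joined by flow-metered lines thus form a measured tree, provided that all their buses are distinct.

An optimal tree may also exploit cycles. Let $H\supseteq T$ be the graph of all lines measured by $\mathcal P$. Repeatedly delete the leaves of $H$ that are not terminals. The remainder is the *core*, and the deleted lines, directed away from it, are *pendant*. The terminals and the buses of core degree at least three are *nodes*. The core splits into *chains*, which are paths between nodes, possibly closed, whose inner buses have core degree two. We direct the chains by any rule that depends only on the core.

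**Lemma 1:** If $\kappa(\mathcal D)<\infty$, some optimal measured tree has the following properties.

1. The pendant lines leaving the core are exactly the non-core lines at used core buses. The part of $H$ behind each of them is its branch.
2. Cut a chain at its flow-metered tree lines. All but at most three of the resulting pieces are runs of inner buses with exactly one unused bus. We call these pieces *regular*. Each other piece has at most two unused inner buses and at most one flow-metered line.
3. Let $u$ be the unused bus of a regular piece. Let $t_u$ be the maximum of $-1$, the tolls before $u$ in the piece, and the tolls after $u$ decreased by one. Then $u$ has no toll of at most $t_u$ realized by branches disjoint from $T$.

*Proof:* Take an optimal tree and map each flow-metered tree line to its flow meter. This remapping preserves Definition 1.

1) A pendant line $(u,v)$ is a bridge of $H$, so it belongs to $T$. Delete it and everything behind it, together with the meters of the deleted lines. The only remaining meter that could measure a deleted bus is the injection meter at $u$. By optimality, $u$ is used and $(u,v)$ is not mapped to its meter.

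Hence $(u,v)$ is mapped to its flow meter or to the injection meter at $v$. In the first case, $v$ is unused, because its meter cannot be mapped to a pendant line leaving $v$. So no pendant line leaves $v$. In the second case, all the other lines at $v$ belong to $H$ and are pendant. Induction gives 1).

2) A chain has at most one line outside $T$, since $T$ is connected. At most three pieces contain this line or a node. Any other piece is a run whose $\ell$ lines are mapped to $\ell$ of its buses. Its remaining bus has no line available and is unused. In an exceptional piece with $i$ inner buses, at least $i-2$ tree lines join inner buses and are mapped to their meters. Only a line outside $T$ can have a flow meter there.

3) Suppose such branches exist. Then some bus $v$ of the piece has $W(v)>W(u)$, or precedes $u$ and has $W(v)=W(u)$. Omit $v$ instead of $u$, delete the branches at $v$, and attach those at $u$. In the first case we obtain a smaller measured tree, which is impossible. In the second case we obtain an optimal tree with the same core, in which the unused bus has moved backward. Such moves can be repeated only finitely often. ∎

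### B. The generating function of runs

In the tree model, let $\xi(s)$ be the expectation of $s^{\text{size of the branch}}$ at a given line, where a missing branch contributes zero. By Definition 2, $\xi(s)$ is the least nonnegative solution of

$$\xi=s\,\phi(\xi),\qquad \phi(z)=p+(1-p)q\,g(z).$$

The function $\phi$ is convex, with $\phi(0)>0$ and $\phi(1)<1$. It therefore has a unique fixed point $x=\xi(1)$ in $[0,1]$, and $\phi'(x)<1$. Since $s\phi(1)\le1$ for $s$ slightly above one, the power series $\xi$ converges beyond $s=1$.

For a bus entered along a line, let $w_t$ be the expected number of exit lines that give it toll $t\in\{0,1,\dots,\infty\}$. Then

$$\sum_{t\le\infty}w_t=b,\qquad \tau(s):=\sum_{t<\infty}w_ts^t=q\,g'(\xi(s)).$$

Since $(1-p)\tau(1)=\phi'(x)<1$, there is $s_1>1$ such that

$$(1-p)\,s\,\tau(s)<1\qquad(0\le s<s_1). \tag{2}$$

Let $\tau_{<t}$ and $\tau_{\le t}$ be the partial sums of $\tau$, both equal to $\tau$ when $t=\infty$. Let $\rho(s)$ be the expected sum of $s^{\text{cost}}$ over all runs of finite cost that start at a bus entered through a flow-metered line. Each run is counted once for each of its exit lines.

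**Lemma 2:** For $0\le s<s_1$,

$$\rho(s)=\sum_{t\le\infty}\frac{p\,s\,w_t}{\bigl(1-(1-p)s\,\tau_{<t}(s)\bigr)\bigl(1-(1-p)s\,\tau_{\le t}(s)\bigr)}. \tag{3}$$

Moreover, $\rho(1)-1$ and $\Lambda-1$ have the same sign.

*Proof:* Omit the first bus with the largest toll, and call this toll $t$. That bus contributes $sw_t$. Each earlier bus, with one line of the run, contributes $(1-p)s\tau_{<t}(s)$. Each later bus contributes $(1-p)s\tau_{\le t}(s)$. The exit line contributes $p$. These factors concern disjoint parts of the tree, so they multiply. Summing two geometric series gives (3).

Write $\tau=\tau(1)$. At $s=1$ the terms with finite $t$ telescope, and $w_\infty=b-\tau$. Thus

$$\rho(1)=\frac{p\,\tau}{1-(1-p)\tau}+\frac{p\,(b-\tau)}{(1-(1-p)\tau)^2}
=1+\frac{p(b-1)-(1-p)(1-\tau)^2}{(1-(1-p)\tau)^2}.$$

If $\tau\le1$, the last numerator has the sign of $\Lambda-1$. If $\tau>1$, then $\Lambda>1$. The numerator is then positive as well, because $(1-p)(\tau-1)<p$ and $\tau-1<b-1$. ∎

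The function $\rho$ is continuous and strictly increasing, with $\rho(0)=0$. When $\Lambda>1$, there is therefore a unique $\alpha>0$ with

$$\rho(e^{-\alpha})=1. \tag{4}$$

## IV. The Threshold of Protection Cost

We first state the main result. Its lower and upper bounds are proved in the two subsections.

**Theorem 1:** In the model of Section II-B, the following hold.

1. If $\Lambda<1$, there is $\varepsilon>0$ such that $\Pr[\kappa(\mathcal D)\le\varepsilon n]=O(n^{-k})$.
2. If $\Lambda>1$, there is $\zeta>0$ such that, for every $\delta>0$,

$$\Pr\Bigl[\kappa(\mathcal D)<(1-\delta)\frac{k\ln n}{\alpha}\Bigr]\to0,\qquad
\liminf_{n\to\infty}\Pr\Bigl[\kappa(\mathcal D)\le(1+\delta)\frac{k\ln n}{\alpha}\Bigr]\ge\zeta^{k+1}.$$

**Remark 1:** The last probability cannot tend to one, since with positive limiting probability no meter measures a given target. Note also that the logarithmic cost is additive in the targets to first order.

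### A. Lower bound

**Lemma 3:** If $0<s\le1$ and $\rho(s)<1$, there is $\varepsilon>0$ such that

$$\mathbb E\bigl[s^{\kappa(\mathcal D)}\mathbf 1\{\kappa(\mathcal D)\le\varepsilon n\}\bigr]=O(n^{-k}).$$

*Proof:* We fix the terminals and count the trees of Lemma 1 in the configuration model. This suffices by F1.

*Step 1: Choice of constants.* Choose $\sigma\in(s,s_1)$ with $\rho(\sigma)<1$. Suppose that all tolls of a run, except possibly that of $u$, are finite. Then $u$ is the first bus of largest toll exactly when $W(u)>t_u$. Let $\rho_L(\sigma)$ be the sum obtained from $\rho(\sigma)$ by relaxing this requirement on the omitted bus to $W(u)>\min(t_u,L)$.

With no requirement at all, the sum is $pb\sigma/(1-(1-p)\sigma\tau(\sigma))^2$, which is finite by (2). Dominated convergence gives $\rho_L(\sigma)\to\rho(\sigma)$. Fix $L$ with $\rho_L(\sigma)<1$, and let $N=\Delta^{L+1}$. We choose $\eta$ and then $\varepsilon$ below. The constants $C,C'$ do not depend on these two choices.

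*Step 2: Patterns.* Traverse $H$ from the terminals. Take the nodes in order of discovery and their stubs in the given order. For each stub not yet traversed, record whether it is absent from $H$, starts a branch, or starts a chain. Record that branch, or that chain with its attached branches, bus by bus. The record lists the degrees, the exit stubs, which buses other than nodes are used, and which lines have flow meters.

A chain either ends at a new node or is *closing*. For a closing chain we also record the stub of the known node at which it ends. We call the complete record a *pattern*. The traversal supplies the directions of the chains in Lemma 1.

The occurrence of a pattern can be checked by pairing stubs in the recorded order. By F3, its probability is at most a product with the following factors:

- $(1+\eta)g_j$ for each new bus with $j$ further stubs;
- $q$ for each bus recorded as used;
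- $p$ or $1-p$ for each line;
- $2/n$ for each closing chain.

*Step 3: Testing the omitted buses.* Condition on the occurrence of a pattern. For the unused bus $u$ of a regular piece, neither its injection meter nor its side stubs have been exposed. Test these buses in turn. A test exposes the meter at $u$ and explores its side stubs to depth $L$, stopping at the first collision. It *fails* if there is no collision and it finds $W(u)\le\min(t_u,L)$. A test is skipped if an earlier collision has reached its bus. By property 3) of Lemma 1, no test fails for the chosen optimal tree. At most $(N+1)(\varepsilon n+1)$ buses are seen in total, so F3 applies when $\varepsilon$ is small.

Let $a_u$ be the probability in the tree model that $W(u)>\min(t_u,L)$, given the degree of $u$. Then $a_u\ge1-q$. Put

$$a_u'=(1+\eta)^Na_u+\frac{N\eta}{1-q}.$$

We claim that, given the past, the probability that no remaining test fails is at most the product of $a'_u$ over the remaining tests not already due to be skipped. This follows by backward induction. A test succeeds without collision with probability at most $(1+\eta)^Na_u$. It has a collision with probability at most $N\eta$. A collision removes at most one later factor from the product, and that factor is at least $1-q$.

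Choose $\eta$ so small that $s(1+\eta)a_u'/a_u\le\sigma$ whenever $a_u\ge1-q$. The contribution of a pattern to the expectation is then at most its *weight*. This is the product in Step 2 with each $1+\eta$ replaced by $\sigma$, and with an additional factor $a_u$ for each regular piece.

*Step 4: Summation.* The total weight of all branches is $\xi(\sigma)$. The total weight of all regular pieces, including their branches and exit lines, is $\rho_L(\sigma)<1$. By property 2), the exceptional pieces with $i$ inner buses have total weight

$$O\bigl((i+1)^3\,[(1-p)\sigma\tau(\sigma)]^i\bigr),$$

which is summable by (2). A chain consists of at most three exceptional pieces and at most two sequences of regular pieces. Hence all chains together have bounded weight, apart from the factor $2/n$ and the choice of the final stub for a closing chain.

Suppose there are $j$ closing chains and $\nu$ nonterminal nodes. Then there are $\nu+j$ chains. The core is connected, so $j\ge k$. Counting degrees gives $3\nu\le2(\nu+j)$, so $\nu\le2j$. The nodes therefore have at most $4\Delta j$ stubs. Each stub contributes a bounded total weight. The patterns with $j$ closing chains thus have weight at most

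$$C^j(4\Delta j)^j(2/n)^j=(C'j/n)^j .$$

Only $k\le j\le2\Delta\varepsilon n$ can occur. For small $\varepsilon$, each term in this range is at most half the preceding one. The sum is $O(n^{-k})$. ∎

*Proof of the lower bounds in Theorem 1:* If $\Lambda<1$, apply Lemma 3 with $s=1$. If $\Lambda>1$, it applies to every $s<e^{-\alpha}$ and gives $\Pr[\kappa(\mathcal D)\le m]=O(s^{-m}n^{-k})$ for $m\le\varepsilon n$. Take $m=(1-\delta)k\ln n/\alpha$ and $s$ close enough to $e^{-\alpha}$. ∎

**Remark 2:** Step 3 is needed for sharpness. Without it, a run whose tolls are all finite is counted once for each possible omission, and the bound stops short of $\Lambda=1$.

### B. Upper bound

*Proof of the upper bound in Theorem 1:* Let $\Lambda>1$, and fix $0<\alpha'<\alpha$ with $\alpha/\alpha'<1+\delta$.

*Step 1: A branching process.* In the tree model, call a bus entered through a flow-metered line a *seed*. Its children are the seeds at the exits of its runs of finite cost. Runs and branches stop at flow-metered lines. The subtrees behind different children are therefore independent of each other and of the costs. The seeds form a Galton–Watson process with mean $\rho(1)>1$, which survives with some probability $\zeta_0>0$. Put $\zeta=p\zeta_0$.

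Define the *distance* to a descendant as the sum of the costs along the way. Let $\mu_m$ be the expected number of descendants at distance $m$. Then $\sum_m\mu_ms^m=\sum_i\rho(s)^i$, which diverges at $s=e^{-\alpha}$. Hence some $m\ge2$ satisfies

$$\mu:=p(1-g_0)\mu_{m-1}>e^{\alpha'm}.$$

Call a seed of degree at least two a *tip*, and reserve its first further stub. To *expand* a tip, pair that stub. If the new line has a flow meter, find the tips at distance $m-1$ from its far end. The old tip is then a run of cost one, so the new tips are at distance $m$ from it. Their number has mean $\mu$ and is at most a constant $B$. An expansion exposes a bounded number of buses and no line leaving a new tip.

*Step 2: Starting the process.* Fix $\gamma>0$ and a large $K$. With probability $\zeta$, the first line of the root has a flow meter and leads to a surviving seed. On survival, the generation sizes tend to infinity. There are therefore $i$ and $M$ such that, with probability at least $\zeta-\gamma$, the root reaches $K$ tips of generation $i$ through runs of cost at most $M$.

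These tips are found by a bounded exploration that leaves their reserved stubs unexposed. Let $\mathcal A$ be the event that this exploration succeeds without collision at every terminal. By F2, $\Pr[\mathcal A]\ge(\zeta-\gamma)^{k+1}-o(1)$ in $G$.

*Step 3: Growth.* Work in the configuration model on $\mathcal A$, and put $Z=\lceil\sqrt n\ln n\rceil$. For one terminal at a time, expand its tips in rounds, retaining at most $Z$ tips after each round. An expansion with a collision is abandoned. A tip whose reserved stub is hit is discarded. We perform $O(\ln n)$ rounds, so only $O(\sqrt n\ln^2n)$ stubs are paired.

By F3, each expansion can be coupled with an independent expansion in the tree model, with conditional failure probability $o(1)$. A coupling failure loses at most $2B$ new tips, counting any tip that it hits. Hoeffding's inequality now shows that a round starting with $z$ tips produces at least $e^{\alpha'm}z$ tips, except with probability at most $2e^{-cz}$. Here $c>0$ does not depend on $K$.

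A tip of any other terminal is hit with probability $o(1)$ while it waits. Thus w.h.p. each terminal keeps at least half of its initial tips until its turn, and at least half of its final tips afterward. Except with probability

$$2(k+1)\sum_{z\ge K/2}e^{-cz}+o(1), \tag{5}$$

every terminal ends with at least $Z/2$ tips at distance at most $(\tfrac12+o(1))\ln n/\alpha'$.

*Step 4: Joining.* Make $\lfloor Z/4\rfloor$ pairings from the reserved stubs of the tips of $R$. For a given $v\in\mathcal D$, each pairing reaches a tip of $v$ through a flow-metered line with conditional probability at least $pZ/(4\Delta n)$. Since $Z^2/n\to\infty$, w.h.p. this happens for every $v$.

Each such line joins two sequences of runs whose buses and branches are all distinct. This gives a measured tree containing $R$ and $v$ with at most $(1+o(1))\ln n/\alpha'$ buses. By Proposition 1, the union of these $k$ vertex sets is observable. Hence $\kappa(\mathcal D)\le(1+\delta)k\ln n/\alpha$ for large $n$.

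By F1, the probability in $G$ that $\mathcal A$ holds and this bound fails is at most a constant times (5). Letting $n\to\infty$, then $K\to\infty$ and $\gamma\to0$, completes the proof. ∎

## V. The Regime of Linear Cost

When $\Lambda<1$, Theorem 1 leaves open whether any defense exists. In this section, we show that defenses can exist there, and that they can cost almost as much as full protection.

### A. A sufficient condition for feasibility

Define

$$\Gamma=q+\frac{\bar d\,p}{2}-q\,f(x)+\frac{\bar d}{2}(1-p)\bigl(q\,g(x)\bigr)^2. \tag{6}$$

This is the number of meters per bus after discounting the redundancies caused by flow conservation.

**Theorem 2:** In the model of Section II-B, suppose $\Gamma>1$. Then there is $\varepsilon>0$ such that w.h.p. some observable set has more than $\varepsilon n$ buses. In particular, $\liminf\Pr[\kappa(\mathcal D)<\infty]>0$.

*Proof:* Let $F$ be the set of flow-metered lines and $S$ the set of injection-metered buses. Regard the meters as linear forms in independent line flows. A flow meter is then a coordinate, and an injection meter is a row of the signed incidence matrix. These forms have rank

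$$r=|F|+|S|-N_S,$$

where $N_S$ counts the components of $G-F$ contained in $S$.

Components with more than $M$ buses contribute at most $n/M$ to $N_S$. By F2, all but $o(n)$ of the others are trees, which can be counted as buses minus lines. In the tree model, a bus lies in a finite component of this kind exactly when it is metered and all its lines have branches. This has probability $qf(x)$. A line lies in such a component with probability $(1-p)(qg(x))^2$. Letting $M\to\infty$ shows that $r/n\to\Gamma$ in probability.

Fix $\delta>0$ with $1+2\delta<\Gamma$. Write $e(X)$ for the number of lines with both ends in $X$. For small $m/n$, the probability in the configuration model that some set of $m$ buses has $e(X)>(1+\delta)m$ is at most

$$\binom nm 2^{\Delta m}(2\Delta m/n)^{(1+\delta)m}\le\bigl(C(m/n)^\delta\bigr)^m .$$

For small $\varepsilon$, the sum over $1\le m\le\varepsilon n$ tends to zero. So w.h.p. $e(X)\le(1+\delta)|X|$ whenever $|X|\le\varepsilon n$.

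Take the partition $\mathcal Q$ of Proposition 1. The meters inside a part $X$ have rank at most $e(X)$, and fewer than $|\mathcal Q|$ meters cross. Therefore

$$r\le\sum_{X\in\mathcal Q}\bigl(e(X)+1\bigr).$$

Suppose every part has at most $\varepsilon n$ buses. A part with more than $1/\delta$ buses contributes at most $(1+2\delta)|X|$. A smaller part contributes at most $|X|$ unless it contains a cycle, and by F2 only $o(n)$ of them do. Hence $r\le(1+2\delta)n+o(n)$, a contradiction.

Finally, the random terminals all lie in the large part with probability at least $\varepsilon^{k+1}-o(1)$. ∎

**Corollary 1:** If $\Lambda<1<\Gamma$, there is $\varepsilon>0$ such that $\varepsilon n<\kappa(\mathcal D)<n$ with probability bounded away from zero.

*Proof:* Combine Theorems 1 and 2. ∎

### B. Networks with few flow meters

**Theorem 3:** In the model of Section II-B, suppose all degrees are at least three. There are $p_0,C>0$, depending only on the degree distribution, such that the following hold for $p<p_0$.

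1. For every $q\in(0,1)$, w.h.p. $\kappa(\mathcal D)\ge(1-Cp)n$.
2. If $1-q\le\bar dp/2-Cp^2$, then $\Pr[\kappa(\mathcal D)<\infty]\ge1-(k+1)Cp-o(1)$.
3. If $1-q\ge\bar dp/2+Cp^2$, then w.h.p. $\kappa(\mathcal D)=\infty$.

*Proof:* Random graphs with bounded degrees, all at least three, are w.h.p. expanders [16]. Thus, for some $h>0$, every set $X$ contains at least $h\min(|X|,n-|X|)$ buses with a neighbor outside $X$. Call this boundary $\partial X$. We condition on such a graph. We also use the standard bound $(e\Delta)^m$ on the number of $m$-vertex subtrees, and hence of connected $m$-sets, through a given bus.

In a measured tree on $X$, the buses of $\partial X$ are unused. Since the tree has $|X|-1$ meters,

$$\#\{\text{unused buses of }X\}=\#\{\text{flow meters in }\mathcal P\}+1. \tag{7}$$

1) Let $2/h\le m\le n/2$. By (7), a measured tree with $m$ buses has at least $hm/2$ flow-metered lines. A given bus lies in such a tree with probability at most

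$$(2e\Delta)^mp^{hm/2}\le2^{-m} \tag{8}$$

when $p_0$ is small. The graph distance between two terminals tends to infinity in probability. So w.h.p. every observable $X$ containing the terminals has $|X|>n/2$. Then (7) gives $h(n-|X|)\le|F|+1$, which is w.h.p. at most $\Delta pn$. This proves 1) for $C>\Delta/h$.

2) Since $g(z)\le z^2$ on $[0,1]$, we have $x\le2p$ for $p\le1/4$. Hence $\Gamma\ge q+\bar dp/2-8p^3>1$ for $C>2$. Theorem 2 supplies an observable set of linear size. By (8), summed over all buses, it has w.h.p. more than $n/2$ buses. As in 1), it then has at least $(1-Cp)n$ buses. A union bound over the terminals gives 2).

3) Adding injection meters preserves measured trees. We may therefore assume that $\beta:=1-q$ equals $\bar dp/2+Cp^2$. This is at most $\Delta p$ once $p_0\le\Delta/(2C)$. Let $U=\mathcal V\setminus S$ and $h'=h/(1+h)$. Call a connected set $A$ *heavy* if $|A\cap U|>\max(1,h'|A|)$. For small $\beta$, a given bus lies in a heavy set with probability at most

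$$\sum_{m\ge2}(2e\Delta)^m\beta^{\max(2,h'm)}\le C_1\beta^2,$$

where $C_1$ depends only on $\Delta$ and $h$. The number of buses in heavy sets of size at most $M$ is a sum of indicators, each dependent on boundedly many others, and so is concentrated. Larger heavy sets cover an expected fraction of buses that tends to zero as $M\to\infty$. Hence w.h.p. heavy sets cover at most $2C_1\beta^2n$ buses.

Suppose $X$ is observable and $|X|>n/2$. Put $Y=\mathcal V\setminus X$, and let $A$ be a component of the subgraph induced by $Y\cup\partial X$. The set $A\cap\partial X$ consists of all the outside neighbors of $A\cap Y$. By expansion, $|A\cap\partial X|\ge\max(1,h'|A|)$. Thus $|A\cap\partial X|\ge|A\cap U|$ unless $A$ is heavy.

The buses of $U$ outside all these components lie in $X$ and are unused. So $X$ has at least $|U|-2C_1\beta^2n$ unused buses. Equation (7) now gives

$$\beta-2C_1\beta^2\le\bar dp/2+o(1),$$

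which is false for $C>2C_1\Delta^2$. W.h.p. no observable set has more than $n/2$ buses, and the proof of 1) excludes the smaller ones. ∎

## VI. Numerical Illustration

For cubic networks, $g(z)=z^2$ and $b=2$. Equation (1) gives $(1-p)qg'(x)=1-\sqrt{1-4p(1-p)q}$. The condition $\Lambda>1$ becomes

$$q>\frac1{4p}-\frac12\sqrt{\frac p{1-p}}. \tag{9}$$

As $q\to0$, we recover the bond percolation threshold $p=1/2$. As $q\to1$, the threshold falls only to $p=1/5$. If fewer than one line in five has a flow meter, no injection density $q<1$ makes a typical bus cheap to protect.

Table I evaluates (1) and (6) for four placements. The last column gives the order of the cost that Theorem 1 and Corollary 1 establish with probability bounded away from zero. A smaller order has probability tending to zero.

**Table I. Protection cost in random cubic networks**

| $p$ | $q$ | Meters per bus | $\Lambda$ | $\Gamma$ | Cost |
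|---|---|---|---|---|---|
| 0.10 | 0.90 | 1.050 | 0.53 | 1.05 | $\Theta(n)$ |
| 0.20 | 0.80 | 1.100 | 0.88 | 1.09 | $\Theta(n)$ |
| 0.25 | 0.80 | 1.175 | 1.07 | 1.16 | $\Theta(\ln n)$ |
| 0.40 | 0.30 | 0.900 | 1.08 | 0.88 | $\Theta(\ln n)$ |

The last placement has the fewest meters, yet it admits logarithmic defenses. Cheap selective protection thus depends on the mix of the two meter types as well as on their total number. This row also shows that $\Gamma>1$ is not necessary for feasibility.

## VII. Conclusions

We determined when a fixed number of random state variables can be protected cheaply in a randomly metered random network of bounded degree. Above the threshold $\Lambda=1$, the minimum measured Steiner tree has logarithmic size with probability bounded away from zero, and its leading constant is explicit. Below the threshold, it has w.h.p. linear size whenever it exists. With few flow meters and minimum degree at least three, protecting one bus costs almost as much as protecting all of them. The behavior at $\Lambda=1$, the exact feasibility boundary for general $p$, and the corresponding questions for spatially embedded networks remain open.
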